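\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\tr}{^{\mathrm{T}}}

\title{A Sharp Square-Root Law for Moment Matching of\\ LPV State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many states an affine discrete-time linear parameter-varying (LPV) model needs, in the worst case, to reproduce prescribed moments. Any selection of entries of sub-Markov parameters whose lags add up to $\ell$ is matched by a model whose order $r$ satisfies $r(r+1)/2\le\ell$. This inequality is sharp for every $r$. The order guaranteed by Krylov projection is linear in $\ell$. Arbitrary linear conditions of lag at most $N+1$, such as output samples along given input and scheduling sequences, cost at most $N$ further states. The models are quadratically stable if the scheduling set is bounded. For entries and output samples they are computed in randomized polynomial time. A companion construction matches the finite-horizon response to all inputs along a prescribed family of scheduling sequences. It has an a priori error bound on that family if the original impulse response decays exponentially along it.
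\end{abstract}

\section{INTRODUCTION}

This paper concerns LPV state-space representations (\emph{LPV-SS representations}) in discrete time,
\begin{equation}\label{eq:sys}
\Sigma\left\{\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t),\qquad x(0)=0,
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^{n_x}$, $u(t)\in\R^{n_u}$, $y(t)\in\R^{n_y}$ and $p(t)\in\mathbb{P}\subseteq\R^{n_p}$. The dependence on the scheduling variable is static and affine. With $p_0=1$,
\[
(A(p),B(p),C(p))=\sum_{j=0}^{n_p}p_j\,(A_j,B_j,C_j).
\]
We assume that $\mathbb{P}$ is bounded. The constructions use this only to obtain stability.

\textbf{Contribution of the paper}
Moment matching \cite{source} replaces $\Sigma$ by a smaller representation which shares some of the sub-Markov parameters $C_qA_{j_1}\cdots A_{j_{m-1}}B_{q_0}$. We call $m$ the \emph{lag} of this parameter, since it describes the effect of $u(t-m)$ on $y(t)$. The basic question about the method is how much can be matched with $r$ states. We answer it when the user is free to choose what is matched. Consider $M$ scalar linear conditions on the sub-Markov parameters, of lag at most $N+1$ each and of total lag $\ell$.
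\begin{itemize}
\item If each condition prescribes one entry, an order $r$ with
\begin{equation}\label{eq:law}
r(r+1)/2\le\ell
\end{equation}
suffices. General conditions need at most $N$ more states (Theorem \ref{th:main}). Inequality \eqref{eq:law} is sharp for every $r$, and for general conditions a term proportional to $N$ cannot be avoided (Examples \ref{ex:sharp} and \ref{ex:al}).
\item With $8(N+1)\sqrt{M\log_2 2M}$ states, $M$ entries can be matched so that no entry of the new model exceeds twice the largest prescribed one in modulus (Theorem \ref{th:bounded}).
\item If the scheduling is confined to a family whose windows span tensor spaces of dimension at most $\mu$, the response to \emph{all} inputs up to time $N+1$ is matched with $2(N+1)\sqrt{n_un_y\mu}$ states (Corollary \ref{cor:class}).
\end{itemize}
In particular, every representation of order $n_x$ can be reduced while keeping any selection of entries with $\ell<n_x(n_x+1)/2$, and this threshold is exact.

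We also apply the third result to contractive single-input single-output systems scheduled by an observable $k$-dimensional generator of constants and sinusoids. The worst-case order needed for $\ell_2$-gain error $\varepsilon$ grows polynomially in $\log(1/\varepsilon)$, with an exponent between $(k+1)/2$ and $(k+2)/2$ (Theorem \ref{th:exo}).

\textbf{Motivation}
The method of Ba\c{s}tu\u{g} et al.\ \cite{source}, which rests on realization theory \cite{partial,realization}, matches all sub-Markov parameters up to a given length. For $n_p\ge1$ there are exponentially many. Unless $\Sigma$ has special structure, the order is therefore reduced only for horizons logarithmic in $n_x$. For a longer horizon one must choose what to match, for instance the responses along the maneuvers which the plant performs.

Such choices are offered by nice selections for switched and bilinear systems \cite{nice,bilinear}, by reduction under constrained switching \cite{constrained}, and, in the frequency domain, by the LPV Loewner framework \cite{loewner}. These methods keep a basis vector for each partial product occurring in a selected moment. Two-sided versions divide these vectors between two spaces. This is efficient if the selection consists of all combinations of a few left and a few right factors. For a selection without such structure, the number of vectors is proportional to $\ell$.

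A model of order $r$, however, has about $(n_p+1)r^2$ coefficients, and square-root bounds are known in related settings. Inequality \eqref{eq:law} has the form of the Barvinok--Pataki bound for semidefinite programs \cite{barvinok,pataki}. When all lags equal one, it is the corresponding rank bound for linear equations on a matrix. Polynomials in commuting variables have representations whose size is roughly the square root of the number of coefficients \cite{lovett,boralevi}. The closest precedent for our constructions is \cite[Prop.~5.2]{boralevi}, where two fixed blocks are joined by a block that depends linearly on the data. For tensor trains, \cite{khavari} exhibits a particular set of entries, of size quadratic in the rank, on which the values are free. We are not aware of an earlier bound of this type for an \emph{arbitrary} family of conditions on products of noncommuting matrices.

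The main construction has the following features:
\begin{itemize}
\item it needs no stability, rank or closure assumption,
\item its order bound is known in advance and does not involve $n_x$, $n_u$, $n_y$ or $n_p$,
\item it returns a quadratically stable model by solving linear equations.
\end{itemize}
Its main limitation is that it interpolates. Theorem \ref{th:main} gives no bound on the error away from the prescribed data, or on numerical conditioning. Error bounds are proved only in the settings of Theorem \ref{th:bounded} and Corollary \ref{cor:class}. If all parameters up to a given length are prescribed, our bounds do not improve on two-sided projection.

\textbf{Outline:}
Section \ref{s:def} fixes the notation, and Section \ref{s:pre} states the problem. Section \ref{s:main} contains the constructions and the algorithm. Section \ref{s:ex} gives examples and lower bounds.

\section{DISCRETE-TIME LPV-SS REPRESENTATIONS}\label{s:def}

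Let $D=\{0,\dots,n_p\}$ and $\tilde p=(1,p_1,\dots,p_{n_p})\in\R^D$. Standard basis vectors are denoted by $e_i$. The \emph{order} of $\Sigma$ is $n_x$. Its input-output map is
\begin{equation}\label{eq:iir}
Y_\Sigma(\mathbf u,\mathbf p)(t)=\sum_{m=1}^{t}(h_m\diamond p)(t)\,u(t-m),
\end{equation}
where $(h_m\diamond p)(t)$ stands for
\[
C(p(t))A(p(t-1))\cdots A(p(t-m+1))B(p(t-m)).
\]
We call $\Sigma$ \emph{quadratically stable} if $\sup_{p\in\mathbb P}\|A(p)\|_2<1$ in some basis of the state space. We call it \emph{nilpotent} if all $A_j$ are strictly upper triangular for one ordering of the states.

\begin{Lemma}\label{lem:stab}
Suppose that all $A_j$ are upper triangular for one ordering of the states, and that the diagonal entries of $A(p)$ have modulus at most $1/2$ on $\mathbb P$. Then $\Sigma$ is quadratically stable. In particular, this holds if $\Sigma$ is nilpotent.
\end{Lemma}
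\begin{proof}
A diagonal change of basis multiplies entry $(i,i')$ by $\tau^{i'-i}$. As $\tau\to0$, the off-diagonal part tends to zero uniformly on the bounded set $\mathbb P$.
\end{proof}

\section{MOMENT MATCHING WITH PRESCRIBED CONDITIONS: PRELIMINARIES}\label{s:pre}

Let $c_\alpha$, $\alpha\in\mathcal A$, be the rows of $C_0,\dots,C_{n_p}$, and let $b_\beta$, $\beta\in\mathcal B$, be the columns of $B_0,\dots,B_{n_p}$. We regard $\mathcal A$, $D$ and $\mathcal B$ as disjoint alphabets. A \emph{word} of \emph{lag} $m\ge1$ is a string $w=\alpha j_1\cdots j_{m-1}\beta$ with $j_i\in D$. The numbers
\[
\eta^\Sigma(w)=c_\alpha A_{j_1}\cdots A_{j_{m-1}}b_\beta
\]
are the entries of the sub-Markov parameters of length $m-1$ in the sense of \cite{source}.

A \emph{head} is a string $\alpha j_1\cdots j_n$, and a \emph{tail of length $n$} is a string $j_1\cdots j_n\beta$, where $n\ge0$. A word of lag $m$ splits into a head and a tail in exactly $m$ ways. The \emph{cone} of a head $a$ is the set of words which begin with $a$.

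\begin{Definition}[Conditions]
A \emph{condition} is a nonzero, finitely supported real function $\phi$ on the words. Its lag is the largest lag in its support, and its value on $\Sigma$ is
\[
\langle\phi,\Sigma\rangle=\sum_w\phi(w)\eta^\Sigma(w).
\]
The \emph{total lag} of a family $\Phi=(\phi_1,\dots,\phi_M)$ is $\ell=\sum_i\lag(\phi_i)$. The family is a \emph{selection} if its members are the indicator functions of distinct words.
\end{Definition}

Functions on the words of lag $m$ are tensors in
\[
\mathcal T_m=\R^{\mathcal A}\otimes(\R^D)^{\otimes(m-1)}\otimes\R^{\mathcal B}.
\]
A tensor $x_0\otimes\cdots\otimes x_m$ is called a \emph{product}.

\begin{Example}[Output samples]\label{ex:samples}
Entry $(i,i')$ of $(h_m\diamond p)(t)$ is the value of the product
\begin{equation}\label{eq:window}
(\tilde p(t)\otimes e_i)\otimes\tilde p(t-1)\otimes\cdots\otimes(\tilde p(t-m)\otimes e_{i'}).
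\end{equation}
By \eqref{eq:iir}, a component of $Y_\Sigma(\mathbf u,\mathbf p)(t)$ is the value of a sum of $t$ products, of lag at most $t$.
\end{Example}

\begin{Problem}\label{prob}
Given linearly independent conditions $\phi_1,\dots,\phi_M$ and $d\in\R^M$, find a representation $\bar\Sigma$ of small order with $\langle\phi_i,\bar\Sigma\rangle=d_i$ for all $i$.
\end{Problem}

For model reduction one takes $d_i=\langle\phi_i,\Sigma\rangle$. Dependent conditions can then be discarded, which only lowers $\ell$. The $N$-partial realizations of \cite{source} correspond to the selection of all words of lag at most $N+1$.

\section{MOMENT MATCHING WITH PRESCRIBED CONDITIONS}\label{s:main}

The reduced model has two parts. Each head which is shared by many conditions gets a state of its own. Beyond these heads the conditions fall into small groups, and a single subsystem serves all the groups. We describe this subsystem first.

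\begin{Definition}[Tail system]
A \emph{tail system} of dimension $q$ consists of matrices $F_j\in\R^{q\times q}$, $j\in D$, and vectors $g_\beta\in\R^q$, $\beta\in\mathcal B$. We set
\[
\Psi(j_1\cdots j_n\beta)=F_{j_1}\cdots F_{j_n}g_\beta,
\]
and $\Psi(f)=\sum_vf(v)\Psi(v)$ for finitely supported functions $f$ on tails.
\end{Definition}

\begin{Lemma}\label{lem:vander}
For each $s\ge1$ there is a tail system of dimension $s$ such that any $s$ distinct tails have linearly independent images under $\Psi$. The $F_j$ are lower triangular and can be taken arbitrarily small.
\end{Lemma}
\begin{proof}
Put $Q=|D|+|\mathcal B|+1$, and give the letters of $D\cup\mathcal B$ distinct digits $\delta(\cdot)\in\{1,\dots,Q-1\}$. The rule $\omega(\beta)=\delta(\beta)$, $\omega(jv)=\delta(j)+Q\,\omega(v)$ assigns distinct integers to distinct tails. Let $V(z)=(1,z,\dots,z^{s-1})\tr$ and $\tau>0$. By the binomial theorem there are lower triangular $F_j$ with
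\[
F_jV(z)=\tau V(\delta(j)+Qz)\quad\text{for all }z.
\]
With $g_\beta=V(\delta(\beta))$, a tail $v$ of length $n$ has $\Psi(v)=\tau^nV(\omega(v))$. The Vandermonde determinant gives independence for every $\tau>0$.
\end{proof}

Linear combinations of tails need a different system. The \emph{delay line} of dimension $s+N$ with parameters $\xi,\zeta$ is
\begin{equation}\label{eq:delay}
F_j=\sum_{t=2}^{s+N}\xi_{t,j}\,e_te_{t-1}\tr,\qquad g_\beta=\sum_{t=1}^{s+N}\zeta_{t,\beta}\,e_t.
\end{equation}
The next lemma is an instance of the classical Casoratian criterion.

\begin{Lemma}\label{lem:cas}
Let $f_1,\dots,f_k$, $k\le s$, be linearly independent functions supported on tails of length at most $N$. For \eqref{eq:delay}, the matrix $[\Psi(f_1)\cdots\Psi(f_k)]$ has a $k\times k$ minor which is a nonzero polynomial in $(\xi,\zeta)$ of degree at most $k(N+1)$.
\end{Lemma}
\begin{proof}
For $t\ge N+1$ and $n\le N$,
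\[
e_t\tr\Psi(j_1\cdots j_n\beta)=\xi_{t,j_1}\xi_{t-1,j_2}\cdots\xi_{t-n+1,j_n}\zeta_{t-n,\beta}.
\]
Distinct tails give distinct monomials. Hence row $N+1$ of the matrix, denoted by $P$, consists of $k$ polynomials which are linearly independent over $\R$. Let $\mathbb K$ be the field of rational functions in all $\xi_{t,j},\zeta_{t,\beta}$, $t\in\mathbb Z$, and let $\sigma$ be its automorphism $t\mapsto t+1$. Row $N+1+i$ is $\sigma^iP$. We show that $P,\dots,\sigma^{k-1}P$ are independent over $\mathbb K$.

Otherwise, for some $i<k$, the row $\sigma^iP$ lies in the $\mathbb K$-span $W$ of $P,\dots,\sigma^{i-1}P$. Then $\sigma W\subseteq W$, so $W$ contains $\sigma^tP$ for all $t\ge0$. The $k$ rows $\sigma^{(N+1)t}P$, $0\le t<k$, involve pairwise disjoint sets of variables. Any $k$ linearly independent functions have a nonsingular matrix of values at suitable $k$ points. These rows are therefore independent over $\mathbb K$, which contradicts $\dim W<k$.
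\end{proof}

\begin{Theorem}[Square-root law]\label{th:main}
Let $\Phi$ be a linearly independent family of $M$ conditions of lag at most $N+1$, with total lag $\ell$. Let $r_0$ be the largest integer with $r_0(r_0+1)/2\le\ell$. For every $d\in\R^M$:
\begin{enumerate}
\item[(a)] if $\Phi$ is a selection, Problem \ref{prob} has a quadratically stable solution of order at most $r_0$;
\item[(b)] in general, it has a nilpotent, hence quadratically stable, solution of order at most $r_0+N<\sqrt{2\ell}+N$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: pivots.}
Order the letters arbitrarily, and order the words as in a dictionary, without regard to their lag. Every cone is an interval of this order. Gaussian elimination gives a set $\Pi$ of $M$ words, the \emph{pivots}, and a basis $(\psi_w)_{w\in\Pi}$ of $\mathrm{span}\,\Phi$ such that $w$ is the first word in the support of $\psi_w$. For a selection we keep the indicator functions.

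The matrix $[\phi_i(w)]_{i\le M,\,w\in\Pi}$ is nonsingular. A nonzero term of its determinant gives a bijection $i\mapsto w_i$ with $\phi_i(w_i)\ne0$. Hence $\sum_{w\in\Pi}\lag(w)\le\ell$.

\emph{Step 2: the threshold.}
Let $n(a)$ be the number of pivots in the cone of the head $a$, and let $H_s=\{a:n(a)>s\}$. Counting pairs of a pivot and one of its heads gives
\begin{equation}\label{eq:count}
\sum_{s\ge0}|H_s|=\sum_an(a)=\sum_{w\in\Pi}\lag(w)\le\ell.
\end{equation}
Choose an integer $s\ge0$ which minimizes $s+|H_s|$, and call the minimum $r$. Then $|H_i|\ge r-i$ for all $i\ge0$. By \eqref{eq:count}, $r(r+1)/2\le\ell$, so $r\le r_0$.

\emph{Step 3: the model.}
Write $H=H_s$. A head which is an initial part of a member of $H$ is itself in $H$. Let $\partial H$ consist of the heads outside $H$ which have the form $\alpha$, or $aj$ with $a\in H$. The singletons $\{a\beta\}$ with $a\in H$, $\beta\in\mathcal B$, and the cones of the heads in $\partial H$, partition the words into finitely many intervals. We call these \emph{cells}.

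Take a tail system of dimension $q$, to be chosen below, and use the state space $\R^H\oplus\R^q$. Introduce unknown rows $z_a\in\R^{1\times q}$ for $a\in\partial H$, and unknown scalars $\gamma_{a\beta}$ for $a\in H$, $\beta\in\mathcal B$. Put
\[
x_a=(e_a\tr,0)\ \ (a\in H),\qquad x_a=(0,z_a)\ \ (a\in\partial H).
\]
Define $\bar\Sigma$ by
\begin{equation}\label{eq:model}
\begin{gathered}
\bar A_j=\begin{bmatrix}(x_{aj})_{a\in H}\\ \begin{matrix}0&F_j\end{matrix}\end{bmatrix},\qquad
\bar b_\beta=\begin{bmatrix}(\gamma_{a\beta})_{a\in H}\\ g_\beta\end{bmatrix},\\
\bar c_\alpha=x_\alpha .
\end{gathered}
\end{equation}
Thus $x_a\bar A_j=x_{aj}$ for $a\in H$, and $(0,z)\bar A_j=(0,zF_j)$. It follows that, for all $\beta$ and all tails $v$,
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta^{\bar\Sigma}(a\beta)&=\gamma_{a\beta}&&(a\in H),\\
\eta^{\bar\Sigma}(av)&=z_a\Psi(v)&&(a\in\partial H).
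\end{aligned}
\end{equation}
So $\eta^{\bar\Sigma}$ is linear in the unknowns, and each cell has its own unknowns.

\emph{Step 4: the tail system.}
Let $a\in\partial H$. For each pivot $w$ in the cone of $a$, put $f_w(v)=\psi_w(av)$. There are $n(a)\le s$ such functions, and they are supported on tails of length at most $N$. They are linearly independent, because their supports have distinct first elements.

We choose the tail system so that the vectors $\Psi(f_w)$ are independent within each of these cones. If $s=0$, take $q=0$. Otherwise, for a selection, Lemma \ref{lem:vander} does this with $q=s$. In general, take \eqref{eq:delay} with $q=s+N$ and with parameters at which none of the finitely many minors from Lemma \ref{lem:cas} vanishes. The order $|H|+q$ is at most $r$ in case (a), and at most $r+N$ in case (b).

\emph{Step 5: solving the equations.}
Prescribing $d$ is equivalent to prescribing $\langle\psi_w,\bar\Sigma\rangle$ for all $w\in\Pi$. Treat the cells from the last to the first. If $w$ lies in the current cell, then $\psi_w$ vanishes on all earlier cells, and the contribution of the later cells is already fixed. For a singleton which is a pivot, one equation remains, and $\gamma_{a\beta}$ has a nonzero coefficient in it. For a cone, it remains to prescribe the numbers $z_a\Psi(f_w)$, which is possible by Step 4. In cells without pivots, set the unknowns to zero. Choices made afterwards concern earlier cells, so they do not affect the equations already solved.

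\emph{Step 6: stability.}
List $H$ by increasing length, followed by the states of the tail system in reverse order. All $\bar A_j$ are then upper triangular. With \eqref{eq:delay} the diagonal is zero, and with Lemma \ref{lem:vander} it can be made as small as we wish. Lemma \ref{lem:stab} applies.
\end{proof}

The pivots enter the model only through the numbers $n(a)$. This leads to Algorithm \ref{alg}, which never lists the supports of the conditions. For output samples, these supports can have size exponential in $N$.

\begin{algorithm}[h]
\caption{Moment matching with prescribed conditions\newline
\textbf{Inputs:} $\Phi$, $d$, $N$ and a bound on $\mathbb P$.\newline
\textbf{Output:} $\bar\Sigma$ as in Theorem \ref{th:main}.}\label{alg}
\begin{algorithmic}[1]
\STATE Find the heads with $n(a)>0$. Choose $s$ minimizing $s+|H_s|$.
\STATE If $s=0$, use no tail system. Otherwise use Lemma \ref{lem:vander} for a selection, and \eqref{eq:delay} for any other family, with parameters drawn independently and uniformly from $\{1,\dots,2M(N+1)\}$.
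\STATE Form \eqref{eq:model} and solve the linear equations $\langle\phi_i,\bar\Sigma\rangle=d_i$. If they have no solution, go to step 2.
\RETURN $\bar\Sigma$.
\end{algorithmic}
\end{algorithm}

\begin{Corollary}
Let each $\phi_i$ be given as a sum of products, and let $N+1$ be the largest lag. The expected number of arithmetic operations of Algorithm \ref{alg} is polynomial in the size of these data. For selections the algorithm is deterministic.
\end{Corollary}
\begin{proof}
The number of pivots in an initial segment of the order is the rank of $\Phi$ restricted to that segment. So $n(a)$ is the difference of the ranks of two $M\times M$ Gram matrices, taken over the words before the cone of $a$, with and without that cone. Both segments are disjoint unions of polynomially many cones and singletons. The restriction of a product to a cone or a singleton is a product or zero. The inner product of two products of equal lag is the product of the inner products of their factors. Thus $n(a)$ is computed in polynomial time.

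By \eqref{eq:count}, at most $\ell$ heads have $n(a)>0$, and they are found by appending one letter at a time. The coefficients in step 3 are obtained from \eqref{eq:eta} by matrix-vector multiplications. The product of the minors in Step 4 of the proof has degree at most $M(N+1)$. By the Schwartz--Zippel lemma \cite{schwartz}, each draw succeeds with probability at least $1/2$.
\end{proof}

For selections, a larger tail system also controls the entries which are not prescribed. It uses universal hashing \cite{carter}.

\begin{Theorem}[Bounded matching]\label{th:bounded}
Let $\Phi$ be a selection of $M$ words of lag at most $N+1$. Problem \ref{prob} has a nilpotent solution of order at most $8(N+1)\sqrt{M\log_22M}$ such that $|\eta^{\bar\Sigma}(w)|\le2\|d\|_\infty$ for every word $w$.
\end{Theorem}
\begin{proof}
Put $T=N+1$, $\kappa=\lfloor2\log_2M\rfloor+1$ and $s=\lfloor\sqrt{\ell/(8\kappa T)}\rfloor$. Use \eqref{eq:model} with $H=H_s$. Let $\gamma_{a\beta}$ be the prescribed value if $a\beta$ is selected, and zero otherwise. If $s=0$, no tail system is needed.

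For $s\ge1$, draw independent uniform elements $\xi_{i,n}(x)$ of $\mathbb Z/8s\mathbb Z$, for $1\le i\le\kappa$, $0\le n\le N$ and $x\in D\cup\mathcal B$. Take states $(i,n,z)$ with $z\in\mathbb Z/8s\mathbb Z$, and set
\[
g_\beta=\sum_ie_{(i,0,\xi_{i,0}(\beta))},\quad
F_je_{(i,n,z)}=e_{(i,n+1,z+\xi_{i,n+1}(j))},
\]
with $F_je_{(i,N,z)}=0$. A tail $v$ of length $n\le N$ has $\Psi(v)=\sum_ie_{(i,n,\chi_i(v))}$, where $\chi_i(v)$ is a sum of one random element per letter. Longer tails have $\Psi(v)=0$. Two distinct tails occupy the same $i$th state with probability at most $1/(8s)$.

Let $av$ be selected, with $a\in\partial H$. Call one of the $\kappa$ states of $v$ \emph{private} if no other selected word of this cone has a tail occupying it. The states fail to be private independently, each with probability less than $1/8$. At least $\kappa/2$ of them fail with probability at most $2^\kappa8^{-\kappa/2}<1/M$. So for some draw, every such word has more than $\kappa/2$ private states.

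Divide the value prescribed for $av$ equally among the entries of $z_a$ at its private states, and set all remaining entries to zero. By \eqref{eq:eta}, all conditions hold. Moreover $\|z_a\|_\infty\le2\|d\|_\infty/\kappa$ and $\|\Psi(v)\|_1\le\kappa$, which gives the bound on $\eta^{\bar\Sigma}$. Finally, $|H|\le\ell/(s+1)$ by \eqref{eq:count}, so the order is at most
\[
\ell/(s+1)+8s\kappa T\le2\sqrt{8\kappa T\ell}.
\]
Now use $\ell\le MT$ and $\kappa\le2\log_22M$.
\end{proof}

\begin{Remark}[Correcting a given reduced model]
Let $\Sigma_0$ satisfy $\sup_w|\eta^\Sigma(w)-\eta^{\Sigma_0}(w)|\le\varepsilon$. Apply Theorem \ref{th:bounded} to the residuals on $M$ words, and connect the result in parallel with $\Sigma_0$. The new model is exact on these words and has error at most $3\varepsilon$ on all others. It is quadratically stable if $\Sigma_0$ is. If $\mathbb P$ is a simplex with $n_p+1$ vertices, one may define $\eta$ from the vertex matrices instead. The entries of $h_m\diamond p$ are then convex combinations of values of $\eta$, so the bound $3\varepsilon$ applies to them for every scheduling sequence.
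\end{Remark}

We now turn to matching for all inputs. Here each condition involves a single lag, and we want the response of $\bar\Sigma$ to vanish beyond the horizon. For $1\le i\le s$, take vectors
\[
\xi_0^i\in\R^{\mathcal A},\quad\zeta_0^i\in\R^{\mathcal B},\quad\xi_t^i,\zeta_t^i\in\R^D\ \ (1\le t\le N).
\]
A \emph{splice} of lag $m\le N+1$ at position $t$, $0\le t\le m$, is a product
\begin{equation}\label{eq:splice}
\xi_0^i\otimes\cdots\otimes\xi_{t-1}^i\otimes e\otimes\zeta_{m-t-1}^{i'}\otimes\cdots\otimes\zeta_0^{i'}\in\mathcal T_m,
\end{equation}
where $e$ is a standard basis vector and $1\le i,i'\le s$.

\begin{Lemma}\label{lem:splice}
Let $s\ge1$, and let $L\subseteq\mathcal T_m$ be a subspace with $\dim L<(s+1)^2$. For $(\xi,\zeta)$ outside a proper algebraic set, no nonzero $\phi\in L$ is orthogonal to all splices of lag $m$.
\end{Lemma}
\begin{proof}
This is a full-rank condition on a polynomial matrix, so one good choice suffices. View $\phi$ as a multilinear form. For $1\le t\le m$ and $x=(x_0,\dots,x_{t-1})$, let $\Gamma_x\phi=\phi(x,\cdot)$ be the form obtained by fixing the first $t$ arguments. Write $\xi^i_{<t}=(\xi_0^i,\dots,\xi_{t-1}^i)$ and
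\[
K_t=\{\phi\in L:\phi(\xi^i_{<t},\cdot)=0\text{ for all }i\},\qquad K_0=\{0\}.
\]

We claim that, for generic $\xi$, \emph{every} $\Gamma_x$ has rank at most $s$ on $K_t$. Let $\rho_k$ be the maximal rank on $L$ of a joint map $(\Gamma_{x^1},\dots,\Gamma_{x^k})$, with $\rho_0=0$. For generic $x^1,\dots,x^{s+1}$, each subfamily of size $k$ has rank $\rho_k$. Hence, for $k\le s$, the increment $\rho_{k+1}-\rho_k$ is the rank of $\Gamma_{x^{s+1}}$ on the common kernel in $L$ of $\Gamma_{x^1},\dots,\Gamma_{x^k}$. The increments are therefore nonincreasing, and
\[
\rho_{s+1}-\rho_s\le\dim L/(s+1)<s+1.
\]
Fix $\xi$ such that the tuples $\xi^i_{<t}$ attain $\rho_s$, for each $t$. For any $x$, the rank of $\Gamma_x$ on $K_t$ is then at most $\rho_{s+1}-\rho_s\le s$, as claimed.

For $0\le t<m$, each of the finitely many spaces
\[
E_{t,i,e}=\{\phi(\xi^i_{<t},e,\cdot):\phi\in K_{t+1}\}
\]
thus has dimension at most $s$, and none depends on $\zeta$. The elements of a function space of dimension at most $s$ are determined by their values at suitable $s$ points. So, for generic $\zeta$, an element of $E_{t,i,e}$ which vanishes at the $s$ points $(\zeta^{i'}_{m-t-1},\dots,\zeta_0^{i'})$ is zero.

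Let $\phi\in L$ be orthogonal to all splices. Those at position $m$ give $\phi\in K_m$. If $\phi\in K_{t+1}$, those at position $t$ show that $\phi(\xi^i_{<t},e,\cdot)=0$ for all $i$ and $e$. This means $\phi\in K_t$. By induction $\phi\in K_0=\{0\}$.
\end{proof}

\begin{Theorem}[Matching lag by lag]\label{th:graded}
For $1\le m\le N+1$, let $\Phi_m\subset\mathcal T_m$ be a linearly independent family of at most $M$ conditions, $M\ge1$. Arbitrary values of all these conditions are attained by a nilpotent representation of order at most $2(N+1)\sqrt M$ whose sub-Markov parameters of lag greater than $N+1$ vanish.
\end{Theorem}
\begin{proof}
Let $s=\lfloor\sqrt M\rfloor$. Choose $(\xi,\zeta)$ for which Lemma \ref{lem:splice} holds for all the spaces $\mathrm{span}\,\Phi_m$. By duality, for each $m$ some linear combination $\eta_m$ of splices of lag $m$ gives $\Phi_m$ its prescribed values. It remains to realize $\sum_m\eta_m$.

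Take left states $[i,t]$ and right states $(i,t)$, for $1\le i\le s$ and $0\le t\le N$. First set, for $1\le t\le N$,
\begin{align*}
(\bar c_\alpha)_{[i,0]}&=\xi_0^i(\alpha),&(\bar A_j)_{[i,t-1],[i,t]}&=\xi_t^i(j),\\
(\bar b_\beta)_{(i,0)}&=\zeta_0^i(\beta),&(\bar A_j)_{(i,t),(i,t-1)}&=\zeta_t^i(j).
\end{align*}
Then store the coefficient of the splice \eqref{eq:splice} in a \emph{coupling} entry. This entry is
\begin{itemize}
\item $(\bar c_\alpha)_{(i',m-1)}$ if $t=0$ and $e=e_\alpha$,
\item $(\bar A_j)_{[i,t-1],(i',m-t-1)}$ if $0<t<m$ and $e=e_j$,
\item $(\bar b_\beta)_{[i,m-1]}$ if $t=m$ and $e=e_\beta$.
\end{itemize}
All other entries are zero. Expand $\bar c_\alpha\bar A_{j_1}\cdots\bar b_\beta$ as a sum over paths of states. No path leads from a right state to a left state, so each nonzero term contains exactly one coupling. The terms containing a given coupling form its splice, multiplied by its coefficient. Hence $\eta^{\bar\Sigma}=\sum_m\eta_m$. The graph of the states has no cycles, and the order is $2s(N+1)$.
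\end{proof}

For any nonempty set $\mathcal P_0$ of scheduling sequences, define
\[
\mu_m=\dim\mathrm{span}\{\tilde p(t)\otimes\cdots\otimes\tilde p(t-m):\mathbf p\in\mathcal P_0,\ t\ge m\}.
\]

\begin{Corollary}[Restricted scheduling]\label{cor:class}
Let $\mu=\max_{1\le m\le N+1}\mu_m$. For every $\Sigma$ there is a nilpotent $\bar\Sigma$ of order at most $2(N+1)\sqrt{n_un_y\mu}$ which has the same outputs as $\Sigma$ at times $t\le N+1$, for all inputs and all $\mathbf p\in\mathcal P_0$.

Suppose also that $\|(h_m\diamond p)(t)\|_2\le\gamma\rho^{m-1}$ for all $\mathbf p\in\mathcal P_0$ and $t\ge m\ge1$, where $0<\rho<1$. Then, for all $\mathbf p\in\mathcal P_0$ and $1\le q\le\infty$,
\begin{equation}\label{eq:err}
\|Y_\Sigma(\mathbf u,\mathbf p)-Y_{\bar\Sigma}(\mathbf u,\mathbf p)\|_{\ell_q}\le\frac{\gamma\rho^{N+1}}{1-\rho}\|\mathbf u\|_{\ell_q}.
\end{equation}
\end{Corollary}
\begin{proof}
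The products \eqref{eq:window} with $\mathbf p\in\mathcal P_0$ span a space of dimension $n_un_y\mu_m$. Apply Theorem \ref{th:graded} to bases of these spaces, with the values given by $\Sigma$. On $\mathcal P_0$ and at all times, $\bar h_m\diamond p$ equals $h_m\diamond p$ for $m\le N+1$, and it vanishes for larger $m$. Both statements follow from \eqref{eq:iir} and the triangle inequality.
\end{proof}

The bound \eqref{eq:err} requires neither a quadratic Lyapunov function for $\Sigma$ nor stability outside $\mathcal P_0$.

\section{EXAMPLES AND LOWER BOUNDS}\label{s:ex}

We first illustrate the size of the bounds. Take $100$ experiments on a single-output system, with arbitrary inputs and scheduling, and record $y(1),\dots,y(50)$ in each. A projection which retains the visited states keeps up to $5000$ vectors. Here $\ell\le127500$ and $N=49$, so $r_0\le504$. By Theorem \ref{th:main}, a quadratically stable model of order at most $553$ reproduces all the samples. Similarly, any $10^4$ entries of lag at most $50$ are matched with at most $999$ states.

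\begin{Example}[Equality in \eqref{eq:law}]\label{ex:sharp}
Fix $k,T\ge1$. Let $\Sigma$ be the delay $y(t)=u(t-T)$ on $k$ channels, which has order $r=kT$. Select all entries of $C_0A_0^{m-1}B_0$ for $m<T$, and the entries on and above the diagonal for $m=T$. Then
\[
\ell=k^2\,\frac{T(T-1)}2+T\,\frac{k(k+1)}2=\frac{r(r+1)}2.
\]
For any matching $\bar\Sigma$, consider the block Hankel matrix $[\bar C_0\bar A_0^{i+i'}\bar B_0]_{0\le i,i'<T}$. It has zero blocks above the antidiagonal and unit triangular blocks on it. Its rank is $kT$, so $\bar\Sigma$ has order at least $r$, whether it is stable or not.

Thus Theorem \ref{th:main}(a) is sharp for every $r$ and every maximal lag dividing $r$. Selecting all $k^2$ entries at each lag $m\le T$ shows that Theorem \ref{th:graded} is sharp within a factor of two.

Many channels are not essential. Let $n_u=n_y=n_p=1$ and $k=2^\kappa$. Replace the two channel indices by strings in $\{0,1\}^\kappa$, placed after $\alpha$ and before $\beta$, and prescribe the same values. The same rank argument applies. Each lag grows by $2\kappa$, so $\ell\le(1+4\kappa/T)\,r(r+1)/2$.
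\end{Example}

\begin{Example}[The additive term]\label{ex:al}
Let $N=2k$ and $n_p\ge N$. Consider the single condition
\[
\sum_\pi\mathrm{sgn}(\pi)\,c_\alpha A_{\pi(1)}\cdots A_{\pi(N)}b_\beta=1,
\]
where $\pi$ runs over the permutations of $\{1,\dots,N\}$. Its total lag is $N+1$. By the Amitsur--Levitzki theorem \cite{al}, the alternating sum of the products of $2k$ matrices of size at most $k$ is zero. Hence the order must exceed $N/2$.

Together with Example \ref{ex:sharp} and Theorem \ref{th:main}, this determines the worst case over all dimensions and all $M$ conditions of lag at most $T$. The required order is $\Theta(\sqrt{MT}+T)$.
\end{Example}

\begin{Remark}[Individual families]
A particular independent family $\Phi$ may need fewer states. Let $r_g$ be the least order for which the attainable vectors $d$ have positive measure. Almost every $d$ then needs at least $r_g$ states. Conversely, every $d$ has a quadratically stable solution of order $2r_g$. The argument is an analogue of the doubling bound in \cite{bt}.

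By Sard's theorem, the polynomial map from matrices of order $r_g$ to $d$ has a surjective derivative somewhere. This then holds generically, and so at some $(A_j,B_j,C_j)_j$ with $\sup_{\mathbb P}\|A(p)\|_2<1$. The derivative in the direction $(A_j',B_j',C_j')_j$ is the value of $\Phi$ on the model
\[
\begin{bmatrix}A_j&A_j'\\0&A_j\end{bmatrix},\qquad
\begin{bmatrix}B_j'\\B_j\end{bmatrix},\qquad
\begin{bmatrix}C_j&C_j'\end{bmatrix}.
\]
Rescaling the first block of states shows that this model is quadratically stable.
\end{Remark}

The last example concerns approximation over an infinite horizon. Let $n_u=n_y=1$, and let $\mathbb P$ be the closed Euclidean unit ball. Let $S\in\R^{k\times k}$ be orthogonal, with $k\ge1$. Let $G\in\R^{n_p\times k}$ satisfy $\|G\|_2\le1$, with $(G,S)$ observable. Take
\[
\mathcal P_0=\{\,p_\theta(t)=GS^t\theta:\ \|\theta\|_2\le1\,\}.
\]
These sequences are sums of constants and sinusoids with known frequencies and unknown amplitudes and phases.

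For $0<\rho<1$, let $\mathcal C_\rho$ consist of the representations, of any order, with $\|A(p)\|_2\le\rho$, $\|B(p)\|_2\le1$ and $\|C(p)\|_2\le1$ on $\mathbb P$. Let $r(\varepsilon)$ be the least $r$ such that each member of $\mathcal C_\rho$ has an LPV-SS approximation of order at most $r$ with $\ell_2$-gain error at most $\varepsilon$ for all $\mathbf p\in\mathcal P_0$.

\begin{Theorem}\label{th:exo}
In this setting there are $c_1,c_2>0$, depending only on $G$, $S$ and $\rho$, such that for all small $\varepsilon$ and $\lambda=\log(1/\varepsilon)$,
\[
c_1\frac{\lambda^{(k+1)/2}}{\sqrt{\log\lambda}}\le r(\varepsilon)\le c_2\,\lambda^{(k+2)/2}.
\]
\end{Theorem}
\begin{proof}
The tensor $\tilde p_\theta(t)\otimes\cdots\otimes\tilde p_\theta(t-m)$ is a fixed polynomial function of $S^{t-m}\theta$ of degree at most $m+1$. Hence $\mu_m\le\binom{m+1+k}{k}$. Corollary \ref{cor:class} with $N=O(\lambda)$ gives the upper bound.

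For the lower bound, $K_1,K_2,K_3>1$ denote constants which depend only on $G$, $S$ and $\rho$. Fix $n\ge2$, put $T=(k^2+1)n$, and let
\[
\mathcal G=\Big\{\frac{i}{kn}:0\le i<n\Big\}^k,\qquad J=\{k^2n+1,\dots,T\}.
\]
The grid $\mathcal G$ lies in the unit ball. Choose arbitrary signs on the $M=n^{k+1}$ points of $\mathcal G\times J$.

For each $m\in J$, interpolate the signs by a tensor-product Lagrange polynomial in $\theta$. Its total degree is less than $kn$. In one variable, the absolute values of the coefficients of all Lagrange basis polynomials add up to at most
\[
\sum_{i=0}^{n-1}\frac{((k+1)n)^{n-1}}{i!\,(n-1-i)!}\le(2e(k+1))^n.
\]
So the coefficient vector of the interpolant has $1$-norm at most $K_1^n$.

By observability, $\theta$ is a linear function of $p_\theta(t),\dots,p_\theta(t+k-1)$. Since $S$ is orthogonal, the coefficients are bounded uniformly in $t$. In each monomial, express the $i$th factor through the block starting at $t=1+(i-1)k$. The interpolant becomes a function which is affine in each of $p_\theta(1),\dots,p_\theta(k^2n)$. Read its coefficients as sub-Markov entries of lag $m$, with $\alpha$ and $\beta$ referring to $C_0$ and $B_0$. Doing this for all $m\in J$ gives a function $\eta$ on words with $\|\eta\|_1\le K_2^n$, for which $(h_m\diamond p_\theta)(m)$ equals the chosen sign at each $(\theta,m)\in\mathcal G\times J$.

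Put $\delta=\rho^TK_2^{-n}=K_3^{-n}$. For each word $w=\alpha j_1\cdots j_{m-1}\beta$ in the support of $\eta$, take a chain of $m$ states with weights $\rho p_{j_1},\dots,\rho p_{j_{m-1}}$. Give it constant input and output weights of equal modulus, with product $\delta\rho^{1-m}\eta(w)$. These products have absolute sum at most one. The direct sum of the chains therefore belongs to $\mathcal C_\rho$, and it realizes $\delta\eta$.

Let $\varepsilon<\delta$ and $r=r(\varepsilon)$. Apply a unit impulse at time zero. An $\varepsilon$-approximation of this system has the chosen sign at time $m$ under $p_\theta$, for all $(\theta,m)\in\mathcal G\times J$. After padding the approximation to order $r$, these outputs are $M$ fixed polynomials of degree at most $T+1$ in its $\nu=(n_p+1)(r^2+2r)$ matrix entries. They attain all $2^M$ sign patterns.

Warren's theorem \cite{warren} states that $M\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables attain at most $(4e\Delta M/\nu)^\nu$ patterns in $\{\pm1\}^M$. Hence $M\le\nu\log_2(4e(T+1)M)$, which is also true if $M<\nu$. So $r^2$ is at least a constant multiple of $n^{k+1}/\log n$. Take the largest $n$ with $K_3^{-n}>\varepsilon$.
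\end{proof}

The substitution in this proof also gives $\mu_m\ge\binom{\lfloor(m+1)/k\rfloor+k}{k}$. If the vectors $A_{j_1}\cdots A_{j_n}b_\beta$, $n\le N$, are independent, the states reached along $\mathcal P_0$ within $N+1$ steps therefore span a space of dimension $\Theta(N^{k+1})$. Corollary \ref{cor:class} matches the same outputs with $O(N^{k/2+1})$ states.

\section{CONCLUSIONS}

The worst-case order needed to match a selection of sub-Markov entries is governed by its total lag, through the sharp inequality $r(r+1)/2\le\ell$. Quadratic stability on a bounded scheduling set does not increase this worst case, and arbitrary linear conditions of lag at most $N+1$ add at most $N$ states. Two questions remain open. One is whether Theorem \ref{th:bounded} extends from selections to general experiments. The other is the exact exponent in Theorem \ref{th:exo}, where our bounds differ by $1/2$.

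\end{document}
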